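\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{amssymb,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mH}{\mathbb{H}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sO}{\mathscr{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sY}{\mathsf{Y}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\allowdisplaybreaks

\begin{document}

\title[Sampling thresholds for multiscale filterings]{Sampling thresholds for nonlinear filterings of multiscale systems with correlated stable noises}
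\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the filtering of a slow-fast jump diffusion whose sensor noise is a symmetric $\alpha$-stable process, $1<\alpha<2$, which may also drive the slow part. The slow and sensor coefficients are bounded and Lipschitz, the fast part is dissipative, and the stable density has bounded logarithmic derivatives. The sensor sees both parts and is read at intervals $\Delta$. Let $\e$ be the scale parameter and $\gamma=\max\{\frac{2\alpha}{4-\alpha},\frac{\alpha}{4-2\alpha}\}$. The homogenized filter is asymptotically optimal if $\Delta/\e^\gamma\to\infty$, and in general this condition cannot be weakened. If $\Delta/\e^\gamma$ has a finite positive limit, the optimal filter converges in law to the filter of the homogenized system with an additional Gaussian observation. This observation measures the Green--Kubo matrix of the fast fluctuations of the sensor when $\alpha<4/3$, and their whole autocovariance when $\alpha>4/3$. An explicit reduced filter stays optimal across the threshold. When the stable noise does not drive the signal, we also find the limit for $\Delta=\e^\beta$, $1<\beta<\frac{\alpha}{2-\alpha}$, outside an infinite sequence of further thresholds. Each of them reveals one more correlation function of the fast fluctuations.
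\end{abstract}

\maketitle

\section{Introduction}

Models of the climate and of many engineered systems couple a few slow variables to a large number of fast ones. When only the slow variables have to be estimated, it is natural to average the fast ones out and to feed the data into the filter of the smaller model. This homogenized filter is asymptotically optimal in many situations (cf. \cite{inpy,kls,kus}), also when the signal and the sensor share a Brownian motion \cite{bnp1,bnp2}. Heavy tails, seen for instance in climate records \cite{dit}, call for models with jumps \cite{q0,zqd}. Qiao \cite{q} treated slow-fast jump diffusions with correlated noises and with jumps in the observation.

In \cite{bnp1,bnp2,inpy,q0,q}, however, the sensor function is always seen through a Brownian noise. The observation $\dif Y=h\,\dif t+\dif L$ with a non-Gaussian $L$ is proposed as an extension in \cite[Section 5]{zqd}. We show that for stable $L$ the answer is of a different kind: it depends on how often the sensor is read.

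Let $T>0$. Our signal on $\mR^n\times\mR^{n'}$ and our observation on $\mR^d$ are
\begin{equation}\label{sys}
\left\{\begin{aligned}
\dif X^\e_t&=b_1(X^\e_t,Z^\e_t)\dif t+\sigma_0(X^\e_t)\dif B_t+\sigma_1(X^\e_{t-})\dif L_t+\int f_1(X^\e_{t-},u)\tilde N_1(\dif t,\dif u),\\
\dif Z^\e_t&=\tfrac1\e b_2(X^\e_t,Z^\e_t)\dif t+\tfrac1{\sqrt\e}\sigma_2(X^\e_t,Z^\e_t)\dif W_t+\int f_2(X^\e_{t-},Z^\e_{t-},u)\tilde N^\e_2(\dif t,\dif u),\\
\dif Y^\e_t&=h(X^\e_t,Z^\e_t)\dif t+\dif L_t,\qquad (X^\e_0,Z^\e_0,Y^\e_0)=(X_0,z_0,0).
\end{aligned}\right.
\end{equation}
Here $B,W$ are Brownian motions, $\tilde N_1,\tilde N_2^\e$ are compensated Poisson measures with intensities $\dif t\,\nu_1(\dif u)$ and $\e^{-1}\dif t\,\nu_2(\dif u)$, and $L$ is a symmetric $\alpha$-stable process with $1<\alpha<2$. These noises and $X_0$ are independent, and $(\sF_t)$ is their filtration. The correlation is that of the second model of \cite{q}, with $L$ in place of the shared Brownian motion. As in \cite{inpy}, the sensor may see the fast part.

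A continuous record of $Y^\e$ shows all jumps of $L$, hence $L$ itself, hence $h(X^\e,Z^\e)$. So Girsanov's theorem cannot remove the drift. We let the sensor be read at the times $t_k=k\Delta$, where $\Delta$ depends on $\e$, and put
\[
\gamma=\begin{cases}\dfrac{2\alpha}{4-\alpha},&\alpha\le\frac43,\\[2mm] \dfrac{\alpha}{4-2\alpha},&\alpha\ge\frac43,\end{cases}\qquad
\gamma_*=\max\Big\{\frac{3\alpha}{6-2\alpha},\frac{2\alpha}{6-3\alpha}\Big\},\qquad \bar\beta=\frac{\alpha}{2-\alpha}.
\]
Then $\gamma<\gamma_*<\bar\beta$. We assume bounded Lipschitz slow and sensor coefficients, a dissipative Lipschitz fast equation, and a stable density with bounded logarithmic derivatives (Assumptions 1--3). No ellipticity is needed. We obtain the following results.

If $\Delta/\e^\gamma\to\infty$, the homogenized filter approximates the optimal one in $L^1$ (Theorem \ref{sub}). If $\Delta/\e^\gamma\to\theta\in(0,\infty)$, the optimal filter converges in law to the filter of the homogenized system with a second, Gaussian, observation (Theorem \ref{crit}). The new sensor function is built from the autocovariance of $h$ along the frozen fast motion, and its form changes at $\alpha=4/3$. If $\Delta/\e^\gamma\to0$, the optimal filter learns the corresponding functions of the signal exactly (Theorem \ref{super}). Whenever the fast fluctuations of $h$ are nondegenerate, the true and the homogenized laws of the data merge in total variation if and only if $\Delta/\e^\gamma\to\infty$ (Corollary \ref{iff}).

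Dimension reduction itself survives the threshold. An explicit filter without fast variables is asymptotically optimal for $\Delta=\e^\beta$, $0<\beta<\gamma_*$ (Theorem \ref{red}). Moreover, suppose that $\sigma_1=0$, $\beta>1$ and $\frac{J-1}{J}\bar\beta<\beta<\frac{J}{J+1}\bar\beta$. Then the limit filter knows the correlation functions of $h$ of orders up to $J$ along the slow path, and nothing else (Theorem \ref{stair}).

Let us explain the exponent. Over one step the noise has size $a=\Delta^{1/\alpha}$. The fast part adds a centered term of variance about $\Delta(\e\wedge\Delta)$, correlated over $1\vee(\e/\Delta)$ steps. A centered perturbation is detected only at second order, so the total information about it is of order
\begin{equation}\label{r}
r^2:=\e\Delta(\e\wedge\Delta)/a^4=\min\{\e^2\Delta^{1-4/\alpha},\e\Delta^{2-4/\alpha}\}.
\end{equation}
This tends to zero exactly when $\Delta/\e^\gamma\to\infty$. For $\alpha=2$ it never exceeds $\e$, which is why no threshold appears with Brownian sensors.

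Several ingredients come from earlier work. First, as in \cite{q}, we begin with a mean square comparison of the signals based on Khasminskii's freezing of the slow variable. Second, the study of filters through total variation follows \cite{kls}, and the use of limits of likelihood ratios follows Goggin \cite{gog}. Third, the growth of the information about a drift under stable noise is classical \cite{aj}. Cl\'ement \cite{cl} compared sampled one-scale stable equations with their Euler schemes in total variation by Malliavin calculus. We need arbitrary adapted drifts, and use the elementary Lemma \ref{gir} instead. Finally, the statistic \eqref{w} is the locally optimum detector of a weak random signal \cite{pt}, and Section \ref{fine} uses moment matching, a standard device for statistical lower bounds \cite{lns}. To our knowledge, the thresholds and the limit filters are new.

Section \ref{appr} approximates the signal and the sampled observation. Sections \ref{coarse}, \ref{critical} and \ref{fine} treat coarse, critical and fine sampling. Section \ref{con} sums up.

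Constants $C$ are independent of $\e$ and may vary between formulas, and $\e$ is always small enough. All limits may also be taken along sequences. We write $\TV$ for the total variation distance between laws and $\KL$ for relative entropy. We use freely the chain rule and convexity of $\KL$, Pinsker's inequality, and $\KL\le\chi^2$.

\section{Approximation of the processes}\label{appr}

\subsection{The slow-fast system}

The following assumptions are in force throughout.

\smallskip\noindent\textbf{Assumption 1.} The maps $b_1,\sigma_0,\sigma_1,h$ and $x\mapsto f_1(x,\cdot)\in L^2(\nu_1)$ are bounded and Lipschitz.

\smallskip\noindent\textbf{Assumption 2.} The maps $b_2,\sigma_2$ and $(x,z)\mapsto f_2(x,z,\cdot)\in L^2(\nu_2)$ are Lipschitz, and bounded on $\mR^n\times\{0\}$. For some $\kappa>0$ and all $x,z,z'$,
\begin{multline*}
2\langle z-z',b_2(x,z)-b_2(x,z')\rangle+\|\sigma_2(x,z)-\sigma_2(x,z')\|^2\\
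+\int|f_2(x,z,u)-f_2(x,z',u)|^2\nu_2(\dif u)\le-3\kappa|z-z'|^2 .
\end{multline*}

\noindent\textbf{Assumption 3.} $L$ is symmetric $\alpha$-stable, $1<\alpha<2$, and $L_1$ has a smooth positive density $p$ with $|\nabla^jp|\le C_jp$ for every $j$.

\smallskip
Assumption 3 holds for rotationally invariant processes, for which $p(y)\asymp(1+|y|)^{-d-\alpha}$ and $|\nabla^jp(y)|\le C_j(1+|y|)^{-d-\alpha-j}$ (see \cite[Section 2]{cz}). Hence it also holds for processes with independent nonzero coordinates. Since the coefficients are Lipschitz, \eqref{sys} has a unique strong solution.

Set $S_1=-\nabla p/p$ and $S_2=\nabla^2p/p$. These functions are bounded with all their derivatives and centered under $p$, and $S_2$ is even. Taylor's formula for $\log p$ gives
\begin{equation}\label{kl}
\KL\big(p(\cdot-v)\,\|\,p\big)\le C|v|^2,\qquad v\in\mR^d .
\end{equation}

Unless $\Delta$ is said to be arbitrary, we suppose that
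\begin{equation}\label{range}
\Delta=\e^{\beta+o(1)},\qquad 0<\beta<\bar\beta .
\end{equation}
Besides $a=\Delta^{1/\alpha}$ and $r$, we use
\[
N=\lfloor T/\Delta\rfloor,\quad \lambda=\e\log^2\tfrac1\e,\quad m=2\lceil2\lambda/\Delta\rceil,\quad \ell=m\Delta,\quad q=\frac{\ell\Delta}{a^2},\quad \rho=\frac{\e\Delta}{a^2}.
\]
The fast motion forgets its past in time $\lambda$, and $m$ steps cover at least four such periods. We have $\ell\asymp\lambda\vee\Delta$ and
\begin{equation}\label{q}
\max\{\ell,\rho,\Delta^2/a^2\}\le q=\e^{\min\{2\beta(1-1/\alpha),\,1-\beta/\bar\beta\}+o(1)}\to0 .
\end{equation}

\subsection{The frozen fast equation}

Let $Z,Z'$ solve the fast equation on $[s,t]$ with adapted inputs $X,X'$ in place of $X^\e$. It\^o's formula, Assumption 2 and Young's inequality yield $\mE|Z_t|^2\le \mE|Z_s|^2+C$ and
\begin{equation}\label{contr}
\mE|Z_t-Z'_t|^2\le e^{-2\kappa(t-s)/\e}\mE|Z_s-Z'_s|^2+C\sup_{s\le s'\le t}\mE|X_{s'}-X'_{s'}|^2 .
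\end{equation}
Extend the fast noises to negative times, take the constant input $x$, and send the starting time to $-\infty$. By \eqref{contr} we get a stationary solution. We write it as $\zeta^x_{s/\e}$, so that the law of $\zeta^x$ does not depend on $\e$. Also $\mE|\zeta^x_s-\zeta^{x'}_s|^2\le C|x-x'|^2$. Hence
\[
\bar b_1(x)=\mE b_1(x,\zeta^x_0),\qquad \bar h(x)=\mE h(x,\zeta_0^x),\qquad \tilde h=h-\bar h
\]
are bounded and Lipschitz. The autocovariance and the Green--Kubo matrix of the sensor are
\[
R_x(s)=\mE\big[\tilde h(x,\zeta^x_s)\tilde h(x,\zeta^x_0)^\top\big],\qquad \Gamma(x)=\int_\mR R_x(s)\dif s .
\]
The function $R$ is continuous in $s$ and Lipschitz in $x$. With \eqref{contr} this gives
\begin{equation}\label{R}
\|R_x(s)\|\le Ce^{-\kappa|s|},\qquad \|R_x(s)-R_{x'}(s)\|\le C(|x-x'|\wedge1)^{1/2}e^{-\kappa|s|/2}.
\end{equation}

We next cut off the memory. For $s\ge\lambda$ let $s^-=(\lfloor s/\lambda\rfloor-1)\lambda$. Let $\hat Z^x_s$ be the value at time $s$ of the fast solution with input $x$ started from $0$ at time $s^-$. Define
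\[
g_s(x)=h(x,\hat Z^x_s)-\mE h(x,\hat Z^x_s),\qquad v_k(x)=\frac1a\int_{t_k}^{t_{k+1}}g_s(x)\dif s\quad(k\ge m),
\]
and $v_k=0$ for $k<m$. All random fields are taken jointly measurable. The variable $g_s(x)$ is bounded and centered, and it depends only on the fast noise in $(s-2\lambda,s]$. By \eqref{contr},
\begin{equation}\label{g}
\mE|\hat Z_s^x-\zeta^x_{s/\e}|^2\le C\e,\qquad \mE|g_s(x')-\tilde h(x,\zeta^{x}_{s/\e})|^2\le C(\e+|x-x'|^2\wedge1).
\end{equation}

\subsection{The homogenized equation and its Euler scheme}

Let $(X^0,Y^0)$ solve the first and third equations of \eqref{sys} with $\bar b_1,\bar h$ in place of $b_1,h$. The samples are $\bY^\e=(Y^\e_{t_k})_{k\le N}$ and $\bY^0=(Y^0_{t_k})_{k\le N}$.

We represent both samples through one map. Let $\sB=(X_0,B,N_1)$. For $y=(y_k)_{k<N}\in(\mR^d)^N$ define $x_k=x_k(y)$ and $\sY_k=\sY_k(y)$ by $x_k=X_0$ for $k\le0$, $\sY_0=0$ and
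\begin{equation}\label{euler}
\begin{aligned}
x_{k+1}&=x_k+\Delta\bar b_1(x_k)+\sigma_0(x_k)(B_{t_{k+1}}-B_{t_k})+a\sigma_1(x_k)y_k\\
&\qquad+\int_{t_k}^{t_{k+1}}\!\!\int f_1(x_k,u)\tilde N_1(\dif s,\dif u),\\
\sY_{k+1}&=\sY_k+\Delta\bar h(x_k)+ay_k .
\end{aligned}
\end{equation}
For fixed $\sB$, the map $y\mapsto\sY(y)$ is a triangular bijection. Define $\eta^\e,\eta^0$ by $\sY(\eta^\e)=\bY^\e$ and $\sY(\eta^0)=\bY^0$. Define also
\[
\xi_k=a^{-1}(L_{t_{k+1}}-L_{t_k}),\qquad \eta^*_k=\xi_k+v_k(x_{k-m}(\eta^*)).
\]
The $\xi_k$ are independent with density $p$. For each of these four sequences, $x_k$ is $\sF_{t_k}$-measurable. The coefficients are bounded and $|av_k|\le C\Delta$. So, treating the jumps of $L$ larger than $1$ separately, we find
\begin{equation}\label{incr}
\mE(|x_k(y)-x_j(y)|^2\wedge1)\le C|t_k-t_j|\ \ (y=\xi,\eta^*),\qquad \mE(|X^0_t-X^0_s|^2\wedge1)\le C|t-s| .
\end{equation}
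For $s\in[t_k,t_{k+1})$ put
\[
u_s=h(X^\e_s,Z^\e_s)-\bar h(x_k(\eta^\e))-\mathbf 1_{\{k\ge m\}}g_s(x_{k-m}(\eta^\e)).
\]

\begin{lemma}\label{strong}
Delete the jumps of $L$ larger than $A$, and build all the above processes from the remaining noise. Then for $k\le N$ and $s\in[t_k,t_{k+1}\wedge T]$,
\[
\mE|X^\e_s-x_k(\eta^\e)|^2+\mE|X^0_s-x_k(\eta^0)|^2+\mE|X^0_s-x_k(\xi)|^2\le C_A\ell .
\]
Moreover $\mE|u_s|^2\le C_A\ell$ for $t_m\le s<t_N$.
\end{lemma}

\begin{proof}
Write $X,Z,x_k$ for $X^\e,Z^\e,x_k(\eta^\e)$. The truncated noise is a square integrable martingale, so $\mE|X_s-X_{s'}|^2\le C_A|s-s'|$. The function $G=b_1-\bar b_1-\sigma_1\tilde h$ is bounded and Lipschitz, and $\mE G(x,\zeta^x_0)=0$. By \eqref{contr} and \eqref{g}, for $s\ge\lambda$ the mean square difference between $G(X_s,Z_s)$ and
\[
\big[G(x,\hat Z^x_s)-\mE G(x,\hat Z^x_s)\big]_{x=X_{s^-}}
\]
is at most $C_A\lambda$. The integral of the latter process over any part of $[i\lambda,(i+1)\lambda)$ is bounded by $C\lambda$, is $\sF_{(i+1)\lambda}$-measurable, and is centered given $\sF_{(i-1)\lambda}$. Integrals over nonadjacent cells are thus orthogonal. Therefore
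\[
\sup_{t\le T}\mE\Big|\int_0^tG(X_s,Z_s)\dif s\Big|^2\le C_A\lambda .
\]

Now $a\eta^\e_k=a\xi_k+\int_{t_k}^{t_{k+1}}(h(X_s,Z_s)-\bar h(x_k))\dif s$. So on the $k$th step the drift of $X$ minus that of the scheme is
\[
b_1(X_s,Z_s)-\bar b_1(x_k)-\sigma_1(x_k)\big(h(X_s,Z_s)-\bar h(x_k)\big)=G(X_s,Z_s)+O(|X_s-x_k|).
\]
With the It\^o isometry for the three stochastic integrals, this gives
\[
\mE|X_{t_k}-x_k|^2\le C_A\ell+C_A\Delta\sum_{j<k}\mE|X_{t_j}-x_j|^2 .
\]
Gronwall's inequality proves the first bound. The next two follow in the same way with $G=0$.

Finally, let $k\ge m$ and $s\in[t_k,t_{k+1})$. Then $t_{k-m}\le s^-$, so \eqref{contr} and the first bound give $\mE|Z_s-\hat Z_s^{x_{k-m}}|^2\le C_A\ell$. The estimate of $u_s$ follows from \eqref{g} and the Lipschitz property of $h$ and $\bar h$.
\end{proof}

The deletion matters only with probability $O(A^{-\alpha})$. Hence, for the original noise, the three differences in Lemma \ref{strong} tend to zero in probability, uniformly in $k$ and $s$.

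\subsection{The sampled observation}

The next lemma takes the place of Girsanov's theorem.

\begin{lemma}\label{gir}
Let $L$ be a L\'evy process for a filtration $(\mathscr G_t)$, let $\mathsf R$ be a $\mathscr G_0$-measurable random element, and let $u$ be any bounded progressive process. Put $\xi'_k=\xi_k+a^{-1}\int_{t_k}^{t_{k+1}}u_s\dif s$. Then
\[
\TV\big((\mathsf R,\xi'),(\mathsf R,\xi)\big)^2\le C\frac{\Delta^2}{a^2}\sum_{k<N}\sup_{t_k\le s<t_{k+1}}\mE|u_s|^2 .
\]
\end{lemma}

\begin{proof}
Fix $j\ge1$. Cut the $k$th step into consecutive intervals $I_{k,1},\dots,I_{k,j+1}$ of lengths $2^{-1}\Delta,\dots,2^{-j}\Delta,2^{-j}\Delta$. For $i\le j$, add $\int_{I_{k,i}}u_s\dif s$ to the increment of $L$ over $I_{k,i+1}$. Each shift is known before its increment begins. By the chain rule, convexity, scaling and \eqref{kl}, the entropy of the shifted increments relative to the unshifted ones, jointly with $\mathsf R$, is at most
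\[
C\sum_{k,i}|I_{k,i+1}|^{-2/\alpha}\,\mE\Big|\int_{I_{k,i}}u_s\dif s\Big|^2\le C\frac{\Delta^2}{a^2}\sum_k\sup_{t_k\le s<t_{k+1}}\mE|u_s|^2\sum_{i\ge1}2^{-2i(1-1/\alpha)} .
\]
The last series converges because $\alpha>1$. Now apply Pinsker's inequality, sum the increments within each step and divide by $a$. As $j\to\infty$, the resulting vector converges pointwise to $\xi'$. The bound passes to the limit, since $\TV$ can be computed with test functions that are continuous in this vector.
\end{proof}

\begin{proposition}\label{tv}
Under Assumptions 1--3 and \eqref{range},
\[
\TV\big((\sB,\eta^\e),(\sB,\eta^*)\big)\to0,\qquad \TV\big((\sB,\eta^0),(\sB,\xi)\big)\to0 .
\]
\end{proposition}

\begin{proof}
Let $\mathsf R$ consist of $\sB$ and the fast noises, and let $\mathscr G_t=\sF_t\vee\sigma(\mathsf R)$. Apply Lemma \ref{gir} to the original $L$ and the process $u$ of the truncated system. By Lemma \ref{strong}, the squared distance is at most $C_A(\Delta/a)^2(m+N\ell)\le C_Aq$.

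Given $\mathsf R$, map a sequence $y'$ to the solution $y$ of $y_k=y'_k+v_k(x_{k-m}(y))$. This sends $\xi$ to $\eta^*$. It sends $\xi'$ to $\eta^\e$ if no jump was deleted. So the first distance is at most $C_A\sqrt q+CA^{-\alpha}$. Let $\e\to0$ and then $A\to\infty$. For the second distance, use $u_s=\bar h(X^0_s)-\bar h(x_k(\eta^0))$.
\end{proof}

\section{Convergence of nonlinear filterings with coarse sampling}\label{coarse}

\subsection{The filtering problems}

As $T$ is arbitrary, we consider the filters at time $T$. The optimal filter is
\[
\pi^\e(\phi)=\mE[\phi(X^\e_T)\mid\bY^\e].
\]
The homogenized filter $\pi^0$ is any regular conditional law of $X^0_T$ given $\bY^0$, evaluated at the actual data $\bY^\e$. We compare filters by a standard estimate.

\begin{lemma}\label{stab}
Let $(\Phi,U)$ and $(\Phi',U')$ be defined on one space, with $|\Phi|,|\Phi'|\le1$. Let $f(U)=\mE[\Phi|U]$ and $f'(U')=\mE[\Phi'|U']$, with $|f|,|f'|\le1$. Then
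\[
\mE|f(U)-f'(U)|\le\mE|\Phi-\Phi'|+4\mP(U\ne U').
\]
\end{lemma}

\begin{proof}
With $\psi=\operatorname{sign}(f-f')$, the left side equals
\[
\mE\big[\psi(U)(\Phi-f'(U))-\psi(U')(\Phi'-f'(U'))\big].
\]
Split this expectation according to whether $U=U'$.
\end{proof}

\subsection{The likelihood ratio and a reduced filter}

For a finite sequence $v=(v_i)$ in $\mR^d$, write $|v|^2=\sum|v_i|^2$ and
\[
\Pi(y,v)=\prod_i\frac{p(y_i-v_i)}{p(y_i)} .
\]
The norm $\|\cdot\|_s$ is that of $L^s$ in the variable $y$, under the product of the densities $p(y_i)$.

\begin{lemma}\label{prod}
Let $2\le s<\infty$, $j\ge0$ and $|v|\le1$. Let $\partial_u$ be the derivative in $v$ along $u$. Then, with constants independent of the length of the sequence,
\[
\|1/\Pi(\cdot,v)\|_s\le C_s,\qquad \|\partial_u^j\Pi(\cdot,v)\|_s\le C_{s,j}|u|^j .
\]
\end{lemma}

\begin{proof}
The $i$th factor has mean $1$ and lies between $e^{-C|v_i|}$ and $e^{C|v_i|}$. So its moments of orders $\pm s$ are at most $1+C_s|v_i|^2$. This bounds $\|\Pi^{\pm1}\|_s$.

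Next, $\partial_u\log\Pi=\sum u_i\cdot S_1(y_i-v_i)$. The terms are independent, are bounded by $C|u_i|$, and have means $O(|u_i||v_i|)$. By Hoeffding's inequality, $\|\partial_u\log\Pi\|_s\le C_s|u|$. For $j\ge2$ we have $|\partial^j_u\log\Pi|\le C\sum|u_i|^j\le C|u|^j$. Differentiate $\Pi=e^{\log\Pi}$ and apply H\"older's inequality.
\end{proof}

\begin{lemma}\label{pred}
Let $v=(v_0,\dots,v_m)$ be random and independent of $\xi$, with $|v|\le1$, $\mE v_m=0$ and $\mE|v_i|^6\le\delta^6$. Put $\eta_i=\xi_i+v_i$, and let $f$ be the conditional density of $\eta_m$ given $\eta_{<m}=(\eta_i)_{i<m}$. For matrices $c_0,\dots,c_m$ set $\mathsf e^2=\sum_i\|\mE v_mv_i^\top-c_i\|^2$. Then
\[
\mE\sup_y\Big|\frac{f(y)}{p(y)}-1-\sum_{i<m}S_1(y)^\top c_iS_1(\eta_i)-\frac12c_m:S_2(y)\Big|^2\le C(m^2\delta^6+\mathsf e^2),
\]
where the colon is the Frobenius product.
\end{lemma}

\begin{proof}
Write $\langle F\rangle=\mE[F|\eta_{<m}]$. Since $f(y)=\langle p(y-v_m)\rangle$, we have uniformly in $y$
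\[
f(y)/p(y)=1+S_1(y)\cdot\langle v_m\rangle+\tfrac12S_2(y):\langle v_mv_m^\top\rangle+O(\langle|v_m|^3\rangle).
\]
The remainder has mean square at most $C\delta^6$.

Let $\Pi=\Pi(\cdot,v_{<m})$ and $D=\mE\Pi$, the expectation being over $v$. Then $D$ is the density of $\eta_{<m}$ relative to $\xi_{<m}$. Lemma \ref{prod} and Jensen's inequality give $\|D^{\pm1}\|_s\le C_s$. So for functions $F$ of $v$ and $K$ of $\eta_{<m}$, Bayes' formula yields
\begin{equation}\label{bayes}
\mE|\langle F\rangle-K|^2=\big\|\,|\mE[F\Pi]-KD|^2/D\,\big\|_1\le C\|\mE[F\Pi]-KD\|_4^2 .
\end{equation}
By Lemma \ref{prod} and Taylor's formula,
\[
\|\Pi-1\|_s\le C|v|,\qquad \Big\|\Pi-1-\sum_{i<m}v_i\cdot S_1(y_i)\Big\|_s\le C|v|^2 .
\]

Take $K=\sum_{i<m}c_iS_1(y_i)$ and $K_0=\sum_{i<m}\mE[v_mv_i^\top]S_1(y_i)$. Then
\[
\mE[v_m\Pi]-KD=(\mE[v_m\Pi]-K_0)+K_0(1-D)+(K_0-K)D .
\]
Since $\mE v_m=0$, the first term has $L^4$ norm at most $C\mE|v_m||v|^2\le Cm\delta^3$. Hoeffding's inequality gives $\|K_0\|_8\le C\sqrt m\,\delta^2$ and $\|K_0-K\|_8\le C\mathsf e$. Also $\|1-D\|_8\le C\sqrt m\,\delta$. Hence the sum has norm at most $C(m\delta^3+\mathsf e)$.

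For $F=v_mv_m^\top$ we have
\[
\mE[F\Pi]-c_mD=\mE[(F-\mE F)(\Pi-1)]+(\mE F-c_m)D,
\]
whose norm is at most $C(\sqrt m\,\delta^3+\mathsf e)$. Apply \eqref{bayes} in both cases.
\end{proof}

Now define, for $i\ge0$ and $k\ge2m$,
\begin{align}
\Sigma_i(x)&=\frac1{a^2}\int_{t_i}^{t_{i+1}}\!\!\int_0^\Delta R_x\Big(\frac{s-s'}\e\Big)\dif s'\dif s,\nonumber\\
w_k(x;y)&=\sum_{i=1}^mS_1(y_k)^\top\Sigma_i(x)S_1(y_{k-i})+\frac12\Sigma_0(x):S_2(y_k).\label{w}
\end{align}
By \eqref{R}, $\sum_i\|\Sigma_i\|\le C\rho$ and $\|\Sigma_i\|\le C\Delta(\e\wedge\Delta)/a^2$. Thus $\sum_i\|\Sigma_i\|^2\le Cr^2\Delta$. The same argument applies to $\Sigma_i(x)-\Sigma_i(x')$. Consequently
\begin{equation}\label{wb}
\begin{gathered}
|w_k|\le C\rho,\qquad \mE w_k(x;\xi)^4\le Cr^4\Delta^2,\\
\mE|w_k(x;\xi)-w_k(x';\xi)|^2\le Cr^2\Delta(|x-x'|\wedge1).
\end{gathered}
\end{equation}
In particular $|w_k|\le1/2$, and $p(y_k)(1+w_k)$ is a probability density in $y_k$. So
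\[
\Lambda(\sB,y)=\prod_{k=2m}^{N-1}\big(1+w_k(x_{k-m}(y);y)\big)
\]
is a probability density relative to the law of $(\sB,\xi)$. Call the resulting law $\mathbb Q$.

\begin{proposition}\label{lik}
If $\beta<\gamma_*$, the distance in total variation between the law of $(\sB,\eta^\e)$ and $\mathbb Q$ tends to zero.
\end{proposition}

\begin{proof}
By Proposition \ref{tv}, it suffices to show that the entropy of $(\sB,\eta^*)$ relative to $\mathbb Q$ tends to zero. We use the chain rule and write $x_j=x_j(\eta^*)$. By \eqref{kl}, the steps $k<2m$ contribute at most $Cm\Delta^2/a^2=Cq$.

Let $k\ge2m$. By convexity, we may condition additionally on $\mathscr H=\sigma(\sB)\vee\sF_{t_{k-m}}$. For $k-m\le j\le k$, the point $x_{j-m}$ is $\mathscr H$-measurable. Given $\mathscr H$, the variables $v_j(x_{j-m})$ are therefore independent of $\xi_{k-m},\dots,\xi_k$. The last of them is centered, and the sum of their squares is at most $Cq\le1$. We check the remaining quantities in Lemma \ref{pred}.

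In the integral defining $av_j$, the times $s<t_{k-m}+2\lambda$ contribute at most $C(\lambda\wedge\Delta)$. Cut the rest along the cells $[i\lambda,(i+1)\lambda)$. This gives at most $\Delta/\lambda+2$ terms which, given $\mathscr H$, are centered, $1$-dependent and bounded by $C(\lambda\wedge\Delta)$. So the conditional sixth moments are at most $\delta^6$, with $\delta^2=C\Delta(\lambda\wedge\Delta)/a^2$.

For fixed $x,x'$ we have
\[
\mE[v_k(x)v_j(x')^\top|\mathscr H]=\mE[v_k(x)v_j(x')^\top].
\]
Indeed, if $j\ge k-m/2$, the pair is independent of $\mathscr H$. Otherwise $v_k(x)$ is independent of $(\mathscr H,v_j(x'))$ and both sides vanish. By \eqref{g}, the squared distance of this matrix from $\Sigma_{k-j}(x)$ is at most $C(\Delta/a)^4(\e+|x-x'|^2\wedge1)$. We take the $\Sigma_{k-j}(x_{k-m})$ as the matrices in Lemma \ref{pred}. Then \eqref{incr} gives
\[
\mE\mathsf e^2\le Cm(\Delta/a)^4\ell=Cq^2\Delta .
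\]

Since $\KL\le\chi^2$ and $1+w_k\ge1/2$, step $k$ contributes at most $C(m^2\delta^6+q^2\Delta)$. Finally $m\delta^2\le C\lambda\Delta/a^2$, so the total entropy is at most
\[
Cq+C\min\{\lambda^3\Delta^{2-6/\alpha},\lambda^2\Delta^{3-6/\alpha}\}.
\]
This tends to zero for $\beta<\gamma_*$.
\end{proof}

The model $\mathbb Q$ has no fast variable, and its filter is explicit. Hold the data fixed, draw an independent copy of $\sB$, and solve $\sY(y)=\bY^\e$ step by step from \eqref{euler}. With $\mE_{\sB}$ denoting the average over this copy, put
\[
\hat\pi^\e(\phi)=\frac{\mE_{\sB}\big[\phi(x_N(y))\Lambda(\sB,y)\prod_kp(y_k)\big]}{\mE_{\sB}\big[\Lambda(\sB,y)\prod_kp(y_k)\big]} .
\]
The fast dynamics enters only through $\bar b_1$, $\bar h$ and $R$.

\begin{theorem}\label{red}
Let Assumptions 1--3 hold and $\Delta=\e^{\beta+o(1)}$ with $0<\beta<\gamma_*$. Then $\mE|\pi^\e(\phi)-\hat\pi^\e(\phi)|\to0$ for every bounded Lipschitz $\phi$.
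\end{theorem}

\begin{proof}
The map $y\mapsto\sY(y)$ multiplies Lebesgue measure by a constant. So by Bayes' formula, $\hat\pi^\e$ is the conditional law of $x_N$ given $\sY$ under $\mathbb Q$, evaluated at $\bY^\e$. By Proposition \ref{lik}, the pair $(x_N,\sY)$ under $\mathbb Q$ can be coupled to equal $(x_N(\eta^\e),\bY^\e)$ with probability tending to one. Since $X^\e_T-x_N(\eta^\e)\to0$ in probability, Lemma \ref{stab} gives the result.
\end{proof}

\subsection{Comparison of $\pi^\e$ and $\pi^0$}

\begin{theorem}\label{sub}
Let Assumptions 1--3 hold, and let $\Delta\le T$ be arbitrary with $\Delta/\e^\gamma\to\infty$. Then $\TV(\bY^\e,\bY^0)\to0$, and for every bounded Lipschitz $\phi$,
\[
\lim_{\e\to0}\mE|\pi^\e(\phi)-\pi^0(\phi)|=0 .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{stab}, it is enough to find a coupling in which $\mP(\bY^\e\ne\bY^0)\to0$ and $X^\e_T-X^0_T\to0$ in probability. A coupling for a finer grid serves the coarser one. So we may divide $\Delta$ by $\lceil\Delta/(\e^\gamma\log\frac1\e)\rceil$. Then \eqref{range} holds with $\beta=\gamma$, and still $r\to0$.

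The point $x_{k-m}(\xi)$ is independent of $\xi_{k-m},\dots,\xi_k$, and $-\log(1+w)\le-w+w^2$ for $|w|\le\frac12$. Hence \eqref{wb} gives
\[
-\mE\log\Lambda(\sB,\xi)\le Cr^2\to0 .
\]
By Pinsker's inequality and Propositions \ref{tv} and \ref{lik}, $\TV((\sB,\eta^\e),(\sB,\eta^0))\to0$. Thus $(x_N(\eta^\e),\bY^\e)$ and $(x_N(\eta^0),\bY^0)$ can be made equal with probability tending to one. Attach $X^\e_T$ and $X^0_T$ by their conditional laws, and use Lemma \ref{strong}.
\end{proof}

\begin{remark}\rm
The coupling survives any linear map of the data. So Theorem \ref{sub} also covers $\dif Y^\e=h\,\dif t+\sigma\dif L$ for a constant matrix $\sigma$ of full row rank: apply it to the sensor $\sigma^\top(\sigma\sigma^\top)^{-1}h$ and multiply the data by $\sigma$. This is the stable version of the correlated sensor noise model of \cite{q}.

If $h$ does not depend on $z$, as in \cite{q}, then $\eta^*=\xi$. In that case Proposition \ref{tv} alone gives the conclusion for all $\beta<\bar\beta$. We do not claim that this last range is sharp.
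\end{remark}

\section{Convergence of nonlinear filterings with critical sampling}\label{critical}

Throughout this section $\Delta/\e^\gamma\to\theta\in(0,\infty)$. Thus $\beta=\gamma$ and $r$ is bounded.

\subsection{The limit filtering problem}

On $d\times d$ matrices and on symmetric matrices, respectively, define
\[
|K|_{(1)}^2=\mE\big(S_1(\xi_1)^\top KS_1(\xi_0)\big)^2,\qquad |K|_{(2)}^2=\tfrac14\mE\big(K:S_2(\xi_0)\big)^2 .
\]
Taking Fourier transforms shows that no nonzero differential operator with constant coefficients annihilates $p$. So both are Euclidean norms. Call the two spaces $\mathbb M_1$ and $\mathbb M_2$. Define a Hilbert space $\mH$ and a map $H=H_\theta:\mR^n\to\mH$ by
\[
\begin{array}{lll}
\alpha<\frac43:&\mH=\mathbb M_2,&H(x)=\theta^{1/2-2/\alpha}\,\Gamma(x);\\[2mm]
\alpha=\frac43:&\mH=\mathbb M_2\oplus\bigoplus_{i\ge1}\mathbb M_1,&H(x)=\Big(\int_0^1\!\int_0^1R_x(\theta(i+s-s'))\dif s\dif s'\Big)_{i\ge0};\\[2mm]
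\alpha>\frac43:&\mH=L^2((0,\infty);\mathbb M_1),&H(x)=\theta^{1-2/\alpha}\,R_x(\cdot).
\end{array}
\]
By \eqref{R}, $H$ is bounded and continuous. Let $\cW$ be a cylindrical Brownian motion on $\mH$, independent of everything else. The additional observation is
\[
\cY_t(l)=\int_0^t\langle l,H(X^0_s)\rangle\dif s+\cW_t(l),\qquad l\in\mH .
\]
Conditioning on $Y^0$, $\cY$ or $\cW$ means conditioning on the whole path on $[0,T]$.

\subsection{The limit of $\pi^\e$}

Put
\[
M^\e_t(x)=\sum_{2m\le k<\lfloor t/\Delta\rfloor}w_k(x;\xi),\qquad M_t(x)=\cW_t(H(x)).
\]
We first show that $M^\e$ converges to $M$, and then that it can be read from the data.

\begin{lemma}\label{clt}
In probability,
\[
\sum_{2m\le k<\lfloor t/\Delta\rfloor}w_k(x;\xi)w_k(x';\xi)\to t\langle H(x),H(x')\rangle .
\]
The finite dimensional laws of $M^\e$ converge to those of $M$, jointly with any fixed $\sigma(\sB,L)$-measurable random vector.
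\end{lemma}

\begin{proof}
The terms of \eqref{w} are orthogonal, so
\[
\mE w_k(x;\xi)w_k(x';\xi)=\langle\Sigma_0(x),\Sigma_0(x')\rangle_{(2)}+\sum_{i=1}^m\langle\Sigma_i(x),\Sigma_i(x')\rangle_{(1)} .
\]
We claim that this is $\Delta(\langle H(x),H(x')\rangle+o(1))$. If $\alpha<4/3$, then $\Delta/\e\to\infty$. In this case $\Sigma_0=\rho(\Gamma+o(1))$ and $\sum_{i\ge1}\|\Sigma_i\|\le C\e^2/a^2=o(\rho)$, while $\rho^2/\Delta\to\theta^{1-4/\alpha}$. If $\alpha\ge4/3$, write
\[
\Sigma_i(x)=\frac{\Delta^2}{a^2}\int_0^1\!\!\int_0^1R_x\Big(\frac\Delta\e(i+s-s')\Big)\dif s\dif s'
\]
and note that $m\Delta/\e\to\infty$. For $\alpha=4/3$ we have $\Delta^3/a^4=1$ and $\Delta/\e\to\theta$. For $\alpha>4/3$ we have $\Delta^3/a^4\sim\theta^{2-4/\alpha}\Delta/\e$, and we obtain a Riemann sum of mesh $\Delta/\e\to0$. In both cases \eqref{R} allows passage to the limit.

The products $w_k(x;\xi)w_k(x';\xi)$ are $m$-dependent, with second moments at most $C\Delta^2$. Their sum thus has variance at most $CNm\Delta^2\le C\ell$. This proves the first assertion.

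The $w_k$ are martingale differences bounded by $C\rho\to0$. The sums of a martingale difference array with uniformly vanishing entries converge to $N(0,\sigma^2)$ if the sums of squares converge in probability to the constant $\sigma^2$ \cite{mcl}. Applied to linear combinations, this gives the finite dimensional convergence.

Finally, changing one $\xi_j$ changes $M^\e_t(x)$ by at most $C\rho$. So for each $c>0$, deleting the jumps of $L$ larger than $c$ changes $M^\e_t(x)$ by a quantity that tends to zero almost surely. After deletion, $M^\e$ is independent of $\sB$ and of those jumps. As $c\downarrow0$, these generate $\sigma(\sB,L)$. The joint convergence follows.
\end{proof}

\begin{lemma}\label{obs}
For each $t,x$ there are Borel functions $\hat M^\e_t(x;\cdot)$ of the sample such that $\hat M^\e_t(x;\sY(\xi))-M^\e_t(x)\to0$ in probability.
\end{lemma}

\begin{proof}
The increments of $\sY(\xi)/a$ are $\Upsilon_k=\xi_k+e_k$, where $e_k=(\Delta/a)\bar h(x_k(\xi))$ tends to zero uniformly. We first estimate $e_k$. For a coordinate $\iota$ let $c_\iota=\mE\cos\xi_0^\iota>0$. By symmetry, $\mE[\sin\Upsilon^\iota_k|\sF_{t_k}]=c_\iota\sin e_k^\iota$.

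Let $m'=\lceil a\Delta^{-3/2}\rceil$. Then $m'\Delta\to0$, and $m\le m'$ because $\ell=qa^2/\Delta$. For $k\ge m+m'$, let $\hat e^\iota_k$ be the arcsine of the projection onto $[-\frac12,\frac12]$ of
\[
\frac1{c_\iota m'}\sum_{j=k-m-m'}^{k-m-1}\sin\Upsilon_j^\iota .
\]
Put $z_k=e_k-\hat e_k$ and $z'_k=e_{k-m}-\hat e_k$. They are measurable for $\sF_{t_k}$ and $\sF_{t_{k-m}}$, respectively. Orthogonality of martingale differences and \eqref{incr} give
\[
\mE|z_k|^2+\mE|z'_k|^2\le C\Big(\frac1{m'}+\frac{m'\Delta^3}{a^2}\Big)\le C\tau,\qquad \tau:=\frac{\Delta^{3/2}}a .
\]
The quantity $\rho\tau/\Delta=\e\Delta^{3/2}/a^3$ equals $r\Delta/a$ if $\Delta\ge\e$, and $r^2a/\sqrt\Delta$ if $\Delta\le\e$. Since $1<\alpha<2$,
\begin{equation}\label{bias}
N\rho\tau\to0 .
\end{equation}

Let $\hat w_k=w_k(x;\Upsilon-\hat e)=w_k(x;\xi+z)$, and let $\hat M^\e_t$ be the sum of the $\hat w_k$ over $2m+m'\le k<\lfloor t/\Delta\rfloor$. The $m'$ omitted terms of $M^\e_t$ have total variance $O(m'\Delta)$. Set $K_k=\sum_{i=1}^m\Sigma_i(x)S_1(\xi_{k-i})$, and define $\hat K_k$ likewise with $\xi+z$. Then
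\[
\mE|K_k|^2\le C\Delta,\qquad \mE|\hat K_k-K_k|^2+\mE|\hat w_k-w_k(x;\xi)|^2\le C\rho^2\tau .
\]
By \eqref{bias}, the martingale part of $\sum(\hat w_k-w_k)$ vanishes in the limit.

It remains to treat the compensator. The function $\mu(z)=\mE S_1(\xi_0+z)$ is Lipschitz with $\mu(0)=0$. The function $\mE S_2(\xi_0+z)$ is even and zero at $0$, hence $O(|z|^2)$. Therefore
\[
\mE[\hat w_k|\sF_{t_k}]=\mu(z_k)^\top\hat K_k+O(\rho|z_k|^2).
\]
In the sum over $k$, dropping the last term and replacing $\hat K_k$ by $K_k$ costs $CN\rho\tau$ in $L^1$. Replacing $z_k$ by $z'_k$ then costs at most $CN(\Delta/a)\sqrt{\ell\Delta}\le C\sqrt q$, by \eqref{incr}. We are left with
\[
\sum_k\mu(z'_k)^\top K_k=\sum_j\Big(\sum_i\mu(z'_{j+i})^\top\Sigma_i(x)\Big)S_1(\xi_j),
\]
where $1\le i\le m$ and $j+i$ lies in the range of $k$. The bracket is $\sF_{t_j}$-measurable. So this is a martingale, with variance at most $CN\rho^2\tau\to0$.
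\end{proof}

We can now prove the main theorem of the section. Probability measures carry the weak topology.

\begin{theorem}\label{crit}
Let Assumptions 1--3 hold and $\Delta/\e^\gamma\to\theta\in(0,\infty)$. Then, in law,
\[
(X^\e_T,\pi^\e,\pi^0)\longrightarrow\Big(X^0_T,\ \mP(X^0_T\in\cdot\mid Y^0,\cY),\ \mP(X^0_T\in\cdot\mid Y^0)\Big).
\]
Moreover $\TV(\bY^\e,\bY^0)\to\TV\big((Y^0,\cY),(Y^0,\cW)\big)$.
\end{theorem}

\begin{proof}
\emph{Step 1: a finite approximation of the likelihood ratio.} Write $\Lambda=\Lambda(\sB,\xi)$ and
\[
\Lambda^\infty=\exp\Big(\int_0^T\langle H(X^0_s),\dif\cW_s\rangle-\frac12\int_0^T|H(X^0_s)|^2\dif s\Big).
\]
Fix an integer $j$ and put $s_i=iT/j$. Choose $\chi:\mR^n\to\mR^n$ with finite range, almost surely continuous at each $X^0_{s_i}$, and with $\mE(|\chi(X^0_{s_i})-X^0_{s_i}|\wedge1)\le1/j$. Set $U_i=\chi(X^0_{s_{i-1}})$ for $1\le i<j$, and
\[
\mathcal E(U,M)=\exp\sum_{i=1}^{j-1}\Big(M_{s_{i+1}}(U_i)-M_{s_i}(U_i)-\frac T{2j}|H(U_i)|^2\Big).
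\]

Let $w_k=w_k(x_{k-m}(\xi);\xi)$. For $\lfloor s_i/\Delta\rfloor\le k<\lfloor s_{i+1}/\Delta\rfloor$, let $w'_k=w_k(U_i;\xi)$ if $i\ge1$ and $w'_k=0$ if $i=0$. For small $\e$ both spatial arguments are $\sF_{t_{k-m}}$-measurable. So both sequences are martingale differences. By \eqref{wb}, \eqref{incr} and Lemma \ref{strong},
\[
\limsup_{\e\to0}\sum_k\mE|w_k-w'_k|^2\le Cj^{-1/2},\qquad\sum_k\mE w_k^2\le C .
\]
Also $\log\Lambda=\sum w_k-\frac12(1+O(\rho))\sum w_k^2$. With the first part of Lemma \ref{clt}, we see that $\log\Lambda-\log\mathcal E(U,M^\e)\to0$ in probability as $\e\to0$ and then $j\to\infty$.

By Lemma \ref{clt}, $\mathcal E(U,M^\e)$ converges in law to $\mathcal E(U,M)$. The latter tends to $\Lambda^\infty$ in probability as $j\to\infty$. Hence $\Lambda\to\Lambda^\infty$ in law. Since $\mE\Lambda=\mE\Lambda^\infty=1$, the variables $\Lambda$ are uniformly integrable as $\e\to0$.

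Let $\vartheta>0$. Truncate $\mathcal E$ from above at a high level, take $j$ large, and normalize. We obtain a positive bounded function $\Psi(U,M)$, depending continuously on finitely many values of $M$, such that $\mE\Psi(U,M)=1$ and
\begin{equation}\label{Psi}
\limsup_{\e\to0}\mE|\Lambda-\Psi(U,M^\e)|\le\vartheta,\qquad \mE|\Lambda^\infty-\Psi(U,M)|\le\vartheta .
\end{equation}
From now on $M,M^\e,\hat M^\e$ denote the finite vectors of these values.

\emph{Step 2: transfer to the homogenized system.} For each $s\le T$ and for $y=\xi$ or $\eta^0$, Lemma \ref{strong} gives
\begin{equation}\label{both}
\big(x_{\lfloor s/\Delta\rfloor}(y),\sY_{\lfloor s/\Delta\rfloor}(y)\big)\to(X^0_s,Y^0_s)\quad\text{in probability}.
\end{equation}
So with probability tending to one, $U$ is unchanged if computed from either scheme. By Lemma \ref{obs}, we may also replace $M^\e$ in \eqref{Psi} by $\hat M^\e(\sY(\xi))$. Then $\Psi$ becomes a bounded function of $(\sB,\xi)$, and Proposition \ref{tv} allows us to pass from $\xi$ to $\eta^0$.

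Write $\hat M=\hat M^\e(\bY^0)$. By Lemmas \ref{clt} and \ref{obs}, Proposition \ref{tv} and \eqref{both}, $\hat M$ converges in law to $M$ jointly with finitely many values of $(X^0,Y^0)$. By approximation, it does so jointly with any $\sigma(X^0,Y^0)$-measurable random vector. Let $\mP^\e_\Psi$ be the probability proportional to $\Psi(U,\hat M)\mP$. Its normalizing constant tends to $1$. Proposition \ref{lik} and \eqref{Psi} show that the law of $(x_N(\eta^\e),\bY^\e)$ is within $\vartheta+o(1)$, in total variation, of the law of $(x_N(\eta^0),\bY^0)$ under $\mP^\e_\Psi$.

\emph{Step 3: Bayes' formula.} Let $\phi$ be bounded and Lipschitz. Under $\mP^\e_\Psi$, the conditional expectation of $\phi(X^0_T)$ given $\bY^0$ is
\begin{equation}\label{ratio}
\frac{\sum_u\Psi(u,\hat M)\,\mE[\phi(X^0_T)\mathbf 1_{\{U=u\}}\mid\bY^0]}{\sum_u\Psi(u,\hat M)\,\mP(U=u\mid\bY^0)} ,
\end{equation}
with finite sums. For each fixed bounded $F$ we have $\mE[F|\bY^0]\to\mE[F|Y^0]$ in $L^2$. Indeed, $\sigma(\bY^0)\subset\sigma(Y^0)$, and by stochastic continuity every element of $L^2(\sigma(Y^0))$ is a limit of functions of $\bY^0$.

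By Step 2, \eqref{ratio} converges in law under $\mP$ to the same expression with $(M,Y^0)$ in place of $(\hat M,\bY^0)$. The convergence is joint with $X^0_T$, $\mE[\phi(X^0_T)|\bY^0]$ and the bounded density $\Psi(U,\hat M)$. So it also holds under $\mP^\e_\Psi$, with the limit taken under $\Psi(U,M)\mP$. Under that measure, the limit of \eqref{ratio} is the conditional expectation of $\phi(X^0_T)$ given $(Y^0,\cW)$.

By the Cameron--Martin theorem, $(X^0,Y^0,\cW)$ has under $\Lambda^\infty\mP$ the law that $(X^0,Y^0,\cY)$ has under $\mP$. Now apply Lemma \ref{stab} twice, with maximal couplings. By Step 2 and Lemma \ref{strong}, passing from $\mP_\Psi^\e$ to the true system costs $C\vartheta+o(1)$. By \eqref{Psi}, passing from $\Psi(U,M)\mP$ to $\Lambda^\infty\mP$ costs $C\vartheta$. Letting $\vartheta\to0$ proves the joint convergence for any finite family of test functions. As $X^\e_T$ is tight, the first assertion follows.

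The denominator of \eqref{ratio} is, up to a factor tending to $1$, the density of $\bY^0$ under $\mP^\e_\Psi$ relative to $\mP$. It is bounded and converges in law to $\mE[\Psi(U,M)|Y^0,\cW]$. Letting $\vartheta\to0$ again, we get
\[
\TV(\bY^\e,\bY^0)\to\tfrac12\mE\big|\mE[\Lambda^\infty|Y^0,\cW]-1\big| ,
\]
which is the second assertion.
\end{proof}

\begin{remark}\rm
At the threshold, the homogenized filter is therefore asymptotically optimal if and only if $X^0_T$ and $\cY$ are conditionally independent given $Y^0$.
\end{remark}

\section{Nonlinear filterings with fine sampling}\label{fine}

\subsection{The case of general $\sigma_1$}

\begin{theorem}\label{super}
Let Assumptions 1--3 hold, and let $\Delta$ be arbitrary with $\Delta/\e^\gamma\to0$. Then
\[
\mE|\pi^\e(f)-f(X^\e_T)|^2\to0
\]
for every entry $f$ of $\Gamma$. If $\alpha\ge4/3$, this also holds for every entry $f$ of $x\mapsto R_x(s)$, $s\in\mR$. The same is true under continuous observation.
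\end{theorem}

\begin{proof}
For each $\theta>0$ the data contain a subsample with step $\theta\e^\gamma(1+o(1))$. Discarding data increases the mean square error. So by Theorem \ref{crit}, it suffices to show that
\begin{equation}\label{var}
\mE\operatorname{Var}\big(f(X^0_T)\mid\cY\big)\to0\qquad\text{as }\theta\to0 .
\end{equation}
If $\alpha<4/3$, let $f$ be an entry of $\Gamma$. If $\alpha\ge4/3$, let first $f$ be an entry of $\int_0^\infty\psi(s)R_x(s)\dif s$, with $\psi\in C_c(0,\infty)$.

There are $l_\theta\in\mH$ with $|l_\theta|\to0$ and $\langle l_\theta,H_\theta(x)\rangle\to f(x)$ boundedly. For $\alpha\ne4/3$ this holds because $H_\theta$ is $H_1$ times a negative power of $\theta$. For $\alpha=4/3$, take the relevant entry of the functional $(K_i)\mapsto\theta\sum_{i\ge1}\psi(i\theta)K_i$, whose norm is $O(\sqrt\theta)$. Thus, in $L^2$,
\begin{equation}\label{sep}
\cY_t(l_\theta)\to\int_0^tf(X^0_s)\dif s,\qquad \cW_t(l_\theta)\to0 .
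\end{equation}
Since $X^0$ is almost surely continuous at $T$, difference quotients at $T$ give \eqref{var}. Property \eqref{var} is preserved by sums and by bounded pointwise limits. For $\alpha\ge4/3$ this yields the entries of $R_x(s)$ and $\Gamma(x)$.
\end{proof}

\begin{corollary}\label{iff}
Let Assumptions 1--3 hold and let $\Delta\le T$ be arbitrary. Suppose that almost surely $\int_0^T\|\Gamma(X^0_s)\|\dif s>0$ if $\alpha<4/3$, and $\int_0^T\|R_{X^0_s}(0)\|\dif s>0$ if $\alpha\ge4/3$. Then $\TV(\bY^\e,\bY^0)$ tends to $0$ if and only if $\Delta/\e^\gamma\to\infty$. It tends to $1$ if and only if $\Delta/\e^\gamma\to0$.
\end{corollary}

\begin{proof}
Passing to subsequences, assume $\Delta/\e^\gamma\to\theta\in[0,\infty]$. Theorem \ref{sub} covers $\theta=\infty$.

For $0<\theta<\infty$, the limit in Theorem \ref{crit} is less than $1$, since the two laws are equivalent. It is positive unless $H(X^0)$ vanishes almost everywhere, because
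\[
\mE\cY_t(l)^2-\mE\cW_t(l)^2=\mE\Big(\int_0^t\langle l,H(X^0_s)\rangle\dif s\Big)^2 .
\]
For $\alpha\ne4/3$ the hypothesis excludes this directly. For $\alpha=4/3$, $H(x)=0$ forces $\int_0^\theta\tilde h(x,\zeta^x_s)\dif s=0$ almost surely. Then $R_x$ is $\theta$-periodic, hence zero by \eqref{R}. So this case is excluded too.

Let $\theta=0$. Among countably many of the integrals in \eqref{sep}, almost surely one is nonzero. Hence the distance between the laws of $\cY$ and $\cW$ tends to $1$ as their parameter tends to $0$. Subsampling and Theorem \ref{crit} finish the proof.
\end{proof}

\subsection{The case of $\sigma_1=0$}

Here we can say exactly what the data reveal at much finer sampling. Let $\mathfrak m_J(x)$ be the family of all correlation functions
\[
\mE\prod_{i=1}^jh^{\iota_i}(x,\zeta^x_{s_i}),\qquad 1\le j\le J,\quad s_i\in\mR,\quad 1\le\iota_i\le d .
\]
They are continuous in $x$ and in the times. Set $\sO_J=\sigma(\mathfrak m_J(X^0_s):s\le T)$.

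\begin{theorem}\label{stair}
Let Assumptions 1--3 hold and $\sigma_1=0$. Let $\Delta=\e^{\beta+o(1)}$, where $\beta>1$ and, for an integer $J\ge1$,
\[
\frac{J-1}J\cdot\frac\alpha{2-\alpha}<\beta<\frac J{J+1}\cdot\frac\alpha{2-\alpha}.
\]
Then for every bounded Lipschitz $\phi$,
\[
\lim_{\e\to0}\mE\big|\pi^\e(\phi)-\mE[\phi(X^0_T)\mid\sO_J]\big|=0 .
\]
\end{theorem}

\begin{proof}
Now $\ell=\e^{1+o(1)}$, and both $q$ and $\rho$ are $\e^{1-\beta/\bar\beta+o(1)}$. So
\begin{equation}\label{cond}
\Delta/\e\to0,\qquad \ell/\rho^{J}\to0,\qquad q^{J+1}/\ell\to0 .
\end{equation}
Since $\sigma_1=0$, the processes $X^0$ and $x_k$ depend on $\sB$ only. Lemma \ref{strong} holds without truncation, and $X^\e_T\to X^0_T$ in $L^2$.

For a path $\mathbf x$, let $Q_{\mathbf x}$ be the law of
\[
\Upsilon_k=\xi_k+\mathsf h_k,\qquad \mathsf h_k=(\Delta/a)\bar h(\mathbf x_{t_k})+v_k(\mathbf x_{t_k}),\qquad k<N .
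\]
For $\mathbf x=X^0$, this sequence differs from the increments of $\sY(\eta^*)/a$ by shifts independent of $\xi$. Their total mean square is at most $CN(\Delta/a)^2\ell\le Cq$. By \eqref{kl} and Proposition \ref{tv}, we may thus assume, up to a vanishing error in total variation, that given $X^0$ the data are $\Upsilon\sim Q_{X^0}$.

\emph{Step 1: the data reveal $\sO_J$.} Let $j\le J$, let $I_1,\dots,I_j$ be disjoint bounded intervals in $[0,\infty)$, and put
\[
f(x)=\mE\prod_{i=1}^j\int_{I_i}h^{\iota_i}(x,\zeta^x_s)\dif s .
\]
The variables $\int_0^tf(X^0_s)\dif s$, $t\le T$, generate $\sO_J$ up to null sets. With $c_\iota=\mE\cos\xi_0^\iota$, define for integers $b\ge1$
\[
P_b=\prod_{i=1}^j\Big(\frac a{c_{\iota_i}\e}\sum_{k:\,t_k\in b\ell+\e I_i}\sin\Upsilon_k^{\iota_i}\Big).
\]
Given $\mathsf h$, the factors are independent, with variances at most $Ca^2/(\e\Delta)=C/\rho$. Their means are bounded and equal $(a/\e)\sum_k\mathsf h_k^{\iota_i}+O(\Delta^2/a^2)$. Hence $\mE[P_b^2|X^0]\le C\rho^{-J}$. By \eqref{g}, \eqref{incr} and $\Delta/\e\to0$, we also have $\mE[P_b|X^0]-f(X^0_{b\ell})\to0$ in $L^1$, uniformly in $b$.

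Given $X^0$, the $P_b$ are $1$-dependent. So $\ell\sum_{1\le b\le t/\ell-1}P_b$ has conditional variance at most $C\ell\rho^{-J}$, and by \eqref{cond} it converges in probability to $\int_0^tf(X^0_s)\dif s$. Every bounded $\sO_J$-measurable variable is therefore an $L^1$ limit of functions of the data. In particular, for $\Phi=\mE[\phi(X^0_T)|\sO_J]$,
\begin{equation}\label{low}
\mE\big|\mE[\Phi|\bY^\e]-\Phi\big|\to0 .
\end{equation}

\emph{Step 2: paths with the same correlation functions cannot be told apart.} Let $X'$ be a conditionally independent copy of $X^0$ given $\sO_J$. We claim that
\begin{equation}\label{claim}
\mE\,\TV(Q_{X^0},Q_{X'})\to0 .
\end{equation}
Fix paths $\mathbf x,\mathbf x'$ with the same $\mathfrak m_J$ at all grid points. They have the same $\bar h$, so we subtract that term from $\Upsilon$. Group the indices into blocks $\{bm,\dots,bm+m-1\}$, $b\ge0$. We complete the last block by continuing the paths as constants after $t_N$. Let $V_b,V'_b$ be the vectors of the $v_k(\mathbf x_{t_k})$ and of the $v_k(\mathbf x'_{t_k})$ in block $b$. Both sequences are $1$-dependent, and $|V_b|^2,|V'_b|^2\le Cq$.

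Let $\tilde Q$ be the following law. The blocks $b\le J$ are pure noise. Each later block, given the past, has its $Q_{\mathbf x}$-conditional law given only the preceding $J$ blocks. We bound $\KL(Q_{\mathbf x'}\|\tilde Q)$. The choice $\mathbf x'=\mathbf x$ then also bounds $\KL(Q_{\mathbf x}\|\tilde Q)$. By \eqref{kl}, the first blocks contribute $Cq$.

For $b>J$, condition additionally on all noises up to time $(b-J)\ell$. The sequence $V'_{b-J},\dots,V'_b$ stays $1$-dependent, and its last $J$ terms keep their joint law. Take $V'$ with this conditional law, and $V$ independent of it with its unconditional law. Let $\Pi_i,\Pi'_i$ be the functions of Lemma \ref{prod} for $V_i,V'_i$ on block $i$. For a set $F$ of blocks put
\[
D_F=\mE\prod_{i\in F}\Pi_i,\qquad D'_F=\mE\prod_{i\in F}\Pi'_i .
\]
The subscripts $-$ and $+$ stand for $F_-=\{b-J,\dots,b-1\}$ and $F_-\cup\{b\}$. The conditional densities to be compared are $D'_+/D'_-$ and $D_+/D_-$. By $\KL\le\chi^2$ and Lemma \ref{prod}, block $b$ contributes at most
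\[
\Big\|\frac{(D'_+D_--D_+D'_-)^2}{D'_-D_-D_+}\Big\|_1\le C\|D'_+D_--D_+D'_-\|_4^2 .
\]
With $G_i=\Pi_i\Pi'_i-1$ we have
\[
D'_+D_--D_+D'_-=\sum_{F\subset F_-}\mE\Big[(\Pi'_b-\Pi_b)\prod_{i\in F}G_i\Big].
\]
Every factor is $O(\sqrt q)$ in every $L^s$. So the term $F=F_-$ is $O(q^{(J+1)/2})$.

For any other $F$, let $i_*$ be the largest element of $F_-\setminus F$. By $1$-dependence, the expectation splits at $i_*$. The part below $i_*$ is bounded in every $L^s$. The part above is a signed sum of terms
\[
D'_{F'\cup\{b\}}D_{F'}-D_{F'\cup\{b\}}D'_{F'},\qquad F'\subset\{b-J+1,\dots,b-1\}.
\]
It thus remains to estimate $D_F-D'_F$ for $F\subset\{b-J+1,\dots,b\}$.

Put $x=\mathbf x_{b\ell}$, $x'=\mathbf x'_{b\ell}$ and
\[
\omega_b=\e+\frac1m\sum_k\big(|\mathbf x_{t_k}-x|^2\wedge1+|\mathbf x'_{t_k}-x'|^2\wedge1\big),
\]
where $k$ runs over these $J$ blocks. Replace $v_k(\mathbf x_{t_k})$ by $a^{-1}\int_{t_k}^{t_{k+1}}\tilde h(x,\zeta^x_{s/\e})\dif s$, and do the same for $\mathbf x'$ with $x'$. By \eqref{g} and Lemma \ref{prod} with $j=1$, this changes $D_F$ and $D'_F$ by $O(\sqrt{q\omega_b})$ in $L^s$. The two new random vectors have the same moments up to order $J$, because $\mathfrak m_J(x)=\mathfrak m_J(x')$. So the Taylor polynomials of $\Pi$ of degree $J$ at $0$ have equal expectations. By Lemma \ref{prod}, the remainders are $O(q^{(J+1)/2})$.

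Block $b$ therefore contributes at most $C(q^{J+1}+q\omega_b)$. For $(\mathbf x,\mathbf x')=(X^0,X')$, \eqref{incr} gives $\mE\omega_b\le C\ell$. There are $O(1/\ell)$ blocks, so the expected entropy is at most $C(q^{J+1}/\ell+q)$. By \eqref{cond} and Pinsker's inequality, \eqref{claim} follows.

\emph{Step 3: conclusion.} By \eqref{claim} and convexity, $Q_{X^0}$ may be replaced by $\mE[Q_{X'}|\sO_J]$ with a vanishing error in total variation. Data drawn from this kernel are conditionally independent of $X^0$ given $\sO_J$. Their functions are then orthogonal to $\phi(X^0_T)-\Phi$. Hence
\[
\mE\big|\mE[\phi(X^0_T)-\Phi\mid\bY^\e]\big|=\sup_{|\psi|\le1}\mE\big[(\phi(X^0_T)-\Phi)\psi(\bY^\e)\big]\to0 .
\]
Combine this with \eqref{low} and $X^\e_T\to X^0_T$.
\end{proof}

\subsection{An example}

Let $n=d=1$ and $X^\e=B$. Let $\dif Z^\e=-\e^{-1}Z^\e\dif t+\e^{-1/2}\dif W$ in $\mR^2=\mathbb C$. For an integer $J\ge1$ put
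\[
\varphi(z)=\frac z{\sqrt{1+|z|^2}},\qquad h(x,z)=\operatorname{Re}\Big(\varphi(z)+\frac{x+\mathrm i}{\sqrt{1+x^2}}\,\varphi(z)^J\Big).
\]
Assumptions 1 and 2 hold, and the stationary fast process $\zeta$ is rotationally invariant. So $\bar h=0$, and the homogenized filter is $N(0,T)$ whatever the data.

For $J=1$ we have $R_x=(2+2\varphi(x))R^\circ$. Here $R^\circ$ is the autocovariance of $\operatorname{Re}\varphi(\zeta)$, which is positive by reversibility. The optimal filter tends to $N(0,T)$ if $\Delta/\e^\gamma\to\infty$, and to the point mass at $B_T$ if $\Delta/\e^\gamma\to0$. At the threshold it converges in law to the classical filter of $B$ from $c\int_0^t\varphi(B_s)\dif s+W'_t$, where $c>0$ and $W'$ is an independent Brownian motion. Thus the condition of Theorem \ref{sub} cannot be weakened.

For $J\ge2$, expand a product of values of $h$ in $\varphi,\bar\varphi,\varphi^J,\bar\varphi^J$. Only rotationally invariant terms have nonzero mean. Such a term depends on $x$ only if $\varphi^J$ and $\bar\varphi^J$ occur unequally often, and this needs at least $J+1$ factors. So $\mathfrak m_J$ is constant, while $\mE h(x,\zeta_0)^{J+1}=c_0+c_1\varphi(x)$ with $c_1>0$. If $\frac J{J+1}\bar\beta>1$, Theorem \ref{stair} shows that the limit filter jumps from $N(0,T)$ to the point mass at $B_T$ as $\beta$ crosses this value. Hence each of these thresholds occurs.

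\section{Conclusion}\label{con}

Under Assumptions 1--3, the homogenized filter for a stable sensor noise is justified when $\Delta/\e^\gamma\to\infty$, and in general no further. At the threshold the fast fluctuations act as a Gaussian observation, whose form changes at $\alpha=4/3$. A reduced filter that uses their autocovariance stays optimal for $\beta<\gamma_*$. For $\sigma_1=0$ and $1<\beta<\bar\beta$, the correlation functions of the sensor become visible one order at a time, at the exponents $\frac J{J+1}\bar\beta$.

Beyond the first threshold, we have not identified the whole limit filter outside the setting of Theorem \ref{stair}. Asymmetric noises and indices $\alpha\le1$ are not treated.

\begin{thebibliography}{99}

\bibitem{aj} Y. A\"it-Sahalia and J. Jacod, Fisher's information for discretely sampled L\'evy processes, \emph{Econometrica} 76 (2008), 727--761.

\bibitem{bnp1} R. Beeson, N. S. Namachchivaya and N. Perkowski, Approximation of the filter equation for multiple timescale, correlated, nonlinear systems, arXiv:2010.16401.

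\bibitem{bnp2} R. Beeson, N. S. Namachchivaya and N. Perkowski, Quantitative convergence of the filter solution for multiple timescale nonlinear systems with coarse-grain correlated noise, arXiv:2011.12801.

\bibitem{cz} Z.-Q. Chen and X. Zhang, Heat kernels and analyticity of non-symmetric jump diffusion semigroups, \emph{Probab. Theory Related Fields} 165 (2016), 267--312.

\bibitem{cl} E. Cl\'ement, Hellinger and total variation distance in approximating L\'evy driven SDEs, arXiv:2103.09648.

\bibitem{dit} P. D. Ditlevsen, Observation of $\alpha$-stable noise induced millennial climate changes from an ice-core record, \emph{Geophys. Res. Lett.} 26 (1999), 1441--1444.

\bibitem{gog} E. M. Goggin, Convergence in distribution of conditional expectations, \emph{Ann. Probab.} 22 (1994), 1097--1114.

\bibitem{inpy} P. Imkeller, N. S. Namachchivaya, N. Perkowski and H. C. Yeong, Dimensional reduction in nonlinear filtering: a homogenization approach, \emph{Ann. Appl. Probab.} 23 (2013), 2290--2326.

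\bibitem{kls} M. L. Kleptsina, R. Sh. Liptser and A. P. Serebrovski, Nonlinear filtering problem with contamination, \emph{Ann. Appl. Probab.} 7 (1997), 917--934.

\bibitem{kus} H. J. Kushner, \emph{Weak Convergence Methods and Singularly Perturbed Stochastic Control and Filtering Problems}, Birkh\"auser, 1990.

\bibitem{lns} O. Lepski, A. Nemirovski and V. Spokoiny, On estimation of the $L_r$ norm of a regression function, \emph{Probab. Theory Related Fields} 113 (1999), 221--253.

\bibitem{mcl} D. L. McLeish, Dependent central limit theorems and invariance principles, \emph{Ann. Probab.} 2 (1974), 620--628.

\bibitem{pt} H. V. Poor and J. B. Thomas, Locally optimum detection of discrete-time stochastic signals in non-Gaussian noise, \emph{J. Acoust. Soc. Am.} 63 (1978), 75--80.

\bibitem{q0} H. Qiao, Convergence of nonlinear filtering for stochastic dynamical systems with L\'evy noises, arXiv:1707.07824.

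\bibitem{q} H. Qiao, Convergence of nonlinear filterings for multiscale systems with correlated L\'evy noises, arXiv:1910.09265.

\bibitem{zqd} Y. Zhang, H. Qiao and J. Duan, Effective filtering analysis for non-Gaussian dynamic systems, arXiv:1803.07380.

\end{thebibliography}

\end{document}
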